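# Polynomial-Time Recovery of the Variable Network and the Spatial Graph of a Multivariate VAR from Boundedly Many Time Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector autoregression (VAR) for $m$ variables at $p$ locations is organized by two graphs, one on the variables and one on the locations. We treat both graphs as unknown and of bounded degree, and we let every nonzero transition coefficient be a free parameter. When the edges have non-vanishing average strength, we show that both graphs can be recovered exactly, in polynomial time, from
$$T\asymp 1+\frac{\log(mp)}{\min(m,p)}$$
transitions, and that no estimator improves on this order. A bounded number of time points therefore suffices unless one dimension is superexponential in the other, although no coefficient can then be estimated consistently. The innovations may be non-Gaussian, with an unknown and non-separable covariance. For Gaussian series with known variances and $m\asymp p$, two snapshots suffice in polynomial time. With unknown variances, two snapshots do not suffice for any method. The main tool is a spectral method that finds hidden correspondences in a random matrix that is an arbitrary Lipschitz function of Gaussian variables.

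## 1 Introduction

Environmental data sets often contain many series and few time points. Guarantees for generic sparse VAR estimators require the series length $T$ to exceed a multiple of the logarithm of the dimension (Basu and Michailidis, 2015). Spatio-temporal systems have more structure. A dependence between two variables recurs at many locations, and a link between two locations recurs for many variables. Bai (2026) expresses this by writing the transition matrix as
$$\mathbf B^\star=(\Gamma^\star\otimes\Omega)\circ\boldsymbol\Theta^\star ,$$
where $\Gamma^\star$ is a sparse variable network, $\Omega$ indicates a spatial graph, and $\boldsymbol\Theta^\star$ holds free coefficients. The error bounds there require a pre-specified spatial graph, an accurate initializer, and $T\gtrsim s_\Gamma^\star s_\Theta^\star\log(mp)$, where $s_\Gamma^\star$ and $s_\Theta^\star$ are sparsity levels. Selection consistency is left open.

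Other methods rely on additional information. Schweinberger et al. (2017) and Wang et al. (2020) use known distances between locations. Matrix autoregressions (Chen et al., 2021) assume that the transition matrix itself is a Kronecker product. The sparse estimator of Xu et al. (2026) for that model starts from a Lasso on the vectorized system, and their sparse oracle rates assume $T\gtrsim\log(mp)$. Zhou (2014) estimates two graphs from one Gaussian matrix, but under a Kronecker product covariance. In Bai's model only the *support* has product form, so signed correlations can cancel when they are pooled.

This paper asks how short the series can be when neither graph is given. Each graph is easy to find once the other is known, and the difficulty is to get started. The simplest instance is
$$X_1=\beta\,\Pi_1X_0\Pi_2'+\text{noise},$$
where $X_0$ is an $m\times p$ Gaussian matrix and $\Pi_1,\Pi_2$ are unknown permutations. This is the bipartite graph matching problem, solved at vanishing noise by Fan et al. (2019). For Wigner matrices, Ding and Li (2022) gave the first polynomial-time algorithm at every constant correlation, and they asked for methods that need only minimal distributional assumptions. Their analysis uses independent, identically distributed Gaussian pairs and a one-to-one correspondence. A VAR has dependent entries, several parents per series, coefficients of arbitrary sign, and correlations that are not edges.

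We make three contributions. First, we prove a screening result for hidden many-to-many correspondences that assumes no independence between entries. Second, we use it to recover both graphs in polynomial time at the optimal series length, for all $m$ and $p$, without distances or an initializer. Third, we treat the extreme case of two snapshots, where recovery depends on whether the variances are known.

*Outline of this paper.* Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

*Notations.* A star marks a true parameter, and $[n]=\{1,\dots,n\}$. We write $A'$, $\|A\|$, $\|A\|_F$ and $\sigma_k(A)$ for the transpose, operator norm, Frobenius norm and $k$-th largest singular value, and $|x|$ for the Euclidean norm. The symbols $\otimes$ and $\circ$ denote Kronecker and entrywise products. The entry of $A\otimes A$ in row $(a,b)$ and column $(u,v)$ is $A_{au}A_{bv}$.

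A set $M\subseteq[n]^2$ is viewed as a directed graph, with loops allowed. Its *degree* is its largest in- or out-degree, and $P_M$ is the coordinate projection onto $M$. A random vector or matrix is *$\Lambda$-regular* if it is a $\Lambda$-Lipschitz function, in Euclidean norms, of at most countably many independent standard Gaussian variables. Running times count arithmetic operations, elementary functions and singular value decompositions.

## 2 Model Formulation

Let $X_t(i,u)$ be variable $i\in[m]$ at location $u\in[p]$. We observe $X_0,\dots,X_T$ from the stationary solution of
$$X_t(i,u)=\mu(i,u)+\sum_{j,v}B^\star_{ij}(u,v)\,X_{t-1}(j,v)+\epsilon_t(i,u).\tag{1}$$
The blocks $B^\star_{ij}$ form the $mp\times mp$ matrix $\mathbf B^\star$. The intercepts $\mu$ are arbitrary and unknown.

### 2.1 Structure Setup and Model Assumptions

The targets are the variable network and the spatial graph,
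$$\mathcal G^\star=\{(i,j):B^\star_{ij}\ne0\},\qquad \mathcal J^\star=\{(u,v):B^\star_{ij}(u,v)\neq0\text{ for some }i,j\}.$$
Write $S_i^\star=\{j:(i,j)\in\mathcal G^\star\}$ and $N_u^\star=\{v:(u,v)\in\mathcal J^\star\}$. Fix constants $d\ge1$, $\beta>0$ and $\kappa\ge2$, and put $\rho=1-1/\kappa$.

**Assumption 1 (Sparsity).** Both graphs have degree at most $d$.

**Assumption 2 (Average signal).** For all $(i,j)\in\mathcal G^\star$ and $(u,v)\in\mathcal J^\star$,
$$\frac1p\sum_{u_1,v_1}B^\star_{ij}(u_1,v_1)^2\ge\beta^2,\qquad \frac1m\sum_{i_1,j_1}B^\star_{i_1j_1}(u,v)^2\ge\beta^2 .$$

Individual coefficients may vanish, and their signs and sizes are otherwise unrestricted.

**Assumption 3 (Stability and innovations).** For all $k\ge0$, $\|(\mathbf B^\star)^k\|\le\kappa\rho^k$. The vectors $\epsilon_t$ are i.i.d., centered and $\kappa$-regular, with $\operatorname{Cov}(\epsilon_t)\succeq\kappa^{-1}I$.

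For a stable Gaussian VAR, Assumption 3 follows from the usual two-sided bound on the spectral density. Indeed, $\Sigma_0=\operatorname{Cov}(X_t)$ then satisfies $\mathbf B^\star\Sigma_0\mathbf B^{\star\prime}\preceq(1-c)\Sigma_0$. The assumption also covers entrywise Lipschitz transformations of Gaussian fields with bounded covariance, provided the resulting covariance is bounded below.

We write $\mathcal P$ for the class of models satisfying Assumptions 1–3. On $\mathcal P$, the covariance of $(X_{t-1},X_t)$ has its spectrum in an interval $[c_1,C_1]$ that depends only on $\kappa$ (Appendix A).

### 2.2 Graph Recovery Algorithm

Interchanging variables and locations preserves $\mathcal P$, so we assume $m\le p$.

*Criterion.* Fix a cell $(i,u)$ and sets $S\subseteq[m]$, $N\subseteq[p]$ of size at most $d$. Put $y_t=X_t(i,u)$ and $z_t=(X_{t-1}(j,v))_{j\in S,v\in N}$. Cut the sample into $n_T=\lfloor T/w\rfloor$ consecutive windows of $w$ transitions. On each window let $\widehat\Sigma$ be the centered sample covariance of $(y_t,z_t)$, and define the score
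$$\psi_{iu}(S,N)=\chi(\widehat\Sigma)\big(\widehat\Sigma_{yy}-\widehat\Sigma_{yz}\widehat\Sigma_{zz}^{-1}\widehat\Sigma_{zy}\big).\tag{2}$$
Here $\chi$ is a Lipschitz cutoff that equals one when the spectrum lies in $[c_1,C_1]$, and zero unless it lies in $[c_1/2,2C_1]$. Let $\bar\psi$ be the average over windows, and set
$$Q_{iu}(S,N)=\bar\psi_{iu}(S,N)+\nu(|S|+|N|),\qquad Q=\sum_{i,u}Q_{iu}(S_i,N_u).\tag{3}$$
A *candidate* is a pair of families $(S_i)$, $(N_u)$ of sets of size at most $d$, in each of which no index occurs more than $d+1$ times. There are exponentially many candidates, so we screen them first.

*Screening statistic.* Let $Y_t$ be the $2m\times p$ matrix that stacks $X_t$ above $X_{t+1}$. Apply $\phi(x)=\alpha^{-1}\sin(\alpha x)$ entrywise to form
$$Z_k=\phi\big(Y_{2kL}-Y_{(2k+1)L}\big),\quad 0\le k\le15,$$
$$W_k=Z_{4k}\circ Z_{4k+1}-Z_{4k+2}\circ Z_{4k+3},\quad 0\le k\le3 .$$
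Let $\mathcal T$ truncate singular values at $C_2\sqrt p$, and define
$$A=p^{-1/2}\big\{\mathcal T(W_0)\mathcal T(W_1)'-\mathcal T(W_2)\mathcal T(W_3)'\big\}.\tag{4}$$
The products remove the unknown signs, and the differences remove the unknown means. Only $31L+1$ transitions are used.

*Spectral screening.* This step takes an $n\times n$ matrix $A$, divided by a known bound on its regularity constant. Let $\bar A$ be obtained by clipping each entry to $[-1/\delta,1/\delta]$ and rounding it toward zero to a multiple of $\delta$. For each of the $n^{2K}$ sequences of *seeds* $(u_k,v_k)_{k\le K}$, do the following.

- **(S1)** Let $M^0=\{(a,b):K^{-1}\sum_k\bar A_{au_k}\bar A_{bv_k}\ge2\theta\}$. Delete every pair $(a,b)$ for which the out-degree of $a$ or the in-degree of $b$ in $M^0$ exceeds $\eta n$. Call the result $M$.
- **(S2)** Let $U$ be the projection onto the leading $r$ left singular vectors of $P_M(A\otimes A)P_M$.
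- **(S3)** Form $\{e\in[n]^2:U_{ee}\ge\xi/n\}$, delete all pairs leaving a vertex of out-degree above $\ell$, and output the remaining graph $\mathcal E$.

Each output defines lists: $\mathcal L_i$ is the set of $j\le m$ that can be reached from vertex $m+i$ in at most $d$ steps of $\mathcal E$. Thus $|\mathcal L_i|\le(\ell+1)^d$.

> **Algorithm 1.**
>
> 1. If $m^2\le\log p$, enumerate all families $(S_i)$, pair each with $N_u=\arg\min_N\sum_iQ_{iu}(S_i,N)$, and go to step 4.
> 2. Apply (S1)–(S3) to $A$ and form all the systems of lists.
> 3. Draw $i_1,\dots,i_{k_0}$ independently and uniformly from $[m]$, where $k_0=\lceil C_3\log p\rceil$. For every system of lists and every choice of sets $S^{(k)}\subseteq\mathcal L_{i_k}$ of size at most $d$, compute
> $$N_u=\arg\min_N\sum_{k\le k_0}Q_{i_ku}(S^{(k)},N),\qquad S_i=\arg\min_S\sum_uQ_{iu}(S,N_u).$$
> 4. Among the candidates produced, return one with the smallest $Q$.

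Step 3 is exhaustive sampling in the style of Arora et al. (1999). It runs in polynomial time because the lists have bounded size.

*Two snapshots.* Suppose that $T=1$, $\mu=0$, and the innovations are Gaussian with known variances $\sigma_{iu}^2$. Take $w=1$ and replace (2) by
$$\psi_{iu}(S,N)=\lambda^{|S||N|}e^{-\lambda^2|z_1|^2/2}\big(1-e^{\sigma_{iu}^2/2}\cos y_1\big).\tag{5}$$
This score localizes at regressors near zero, in the spirit of the stayers of Graham and Powell (2012). If the marginal variances are also known, replace (4) by
$$A=\begin{pmatrix}0&W\\W'&0\end{pmatrix},\qquad W(a,u)=\cos Y_0(a,u)-e^{-\operatorname{Var}Y_0(a,u)/2}.\tag{6}$$

### 2.3 Tuning Parameter Selection

All tuning parameters are constants determined by $(d,\beta,\kappa)$ and, for (6), by a bound on $p/m$. The proofs fix them in this order: $\nu$; then $w$ or $\lambda$; then $C_3$, $\alpha$, $C_2$ and $L$; and finally the constants in (S1)–(S3).

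## 3 Theoretical Properties

### 3.1 Guarantee for the Spectral Screening

The first result does not refer to the VAR. It says that a sparse correspondence between the rows and columns of one random matrix can be found whenever it carries a constant correlation on average.

**Proposition 1 (Hidden correspondences).** *Fix $\Lambda,D,\tau,\varepsilon>0$. The constants in (S1)–(S3) can be chosen, depending only on these numbers, so that the following holds. Let $A$ be a centered, $\Lambda$-regular $n\times n$ matrix. Let $\mathcal R\subseteq[n]^2$ be deterministic, of degree at most $D$, with*
$$\sum_{(u,v)\in\mathcal R}\mathbb E\,A_{au}A_{bv}\ge\tau n\qquad\text{for every }(a,b)\in\mathcal R.\tag{7}$$
*Then, with probability tending to one uniformly as $n\to\infty$, some output $\mathcal E$ satisfies $|\mathcal R\setminus\mathcal E|\le\varepsilon n$.*

**Remark 1.** The noise in $A\otimes A$ has norm of order $n$, which swamps the signal when $\tau$ is small. With $K$ correct seeds, the plausible pairs shrink to a fraction $\eta=e^{-cK}$. On those pairs the noise is $O(\sqrt{K\eta}\,n)$, apart from boundedly many directions.

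Guessing a few seeds before a spectral step goes back to Alon et al. (1998) for planted cliques, and Ding and Li (2022) also enumerate boundedly many seeds. Eigenvectors of Kronecker products were used for alignment by Feizi et al. (2020). The key estimate here is the masked norm bound of Lemma 1, which is strong enough to allow a data-dependent mask.

### 3.2 Exact Recovery and the Optimal Series Length

**Theorem 1 (Polynomial-time recovery).** *There is $C=C(d,\beta,\kappa)$ such that, if*
$$T\ge C\Big(1+\frac{\log(mp)}{\min(m,p)}\Big),$$
*then Algorithm 1 runs in time $(mpT)^{C}$ and returns $(\mathcal G^\star,\mathcal J^\star)$ with probability tending to one as $mp\to\infty$, uniformly over $\mathcal P$.*

**Theorem 2 (Two snapshots).** *Let $T=1$. Consider the models in $\mathcal P$ with $\mu=0$ and Gaussian innovations whose variances are known and whose correlations are unknown. In each case below, both graphs can be recovered with probability tending to one uniformly as $mp\to\infty$.*

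*(a) If $\min(m,p)\ge C\log(mp)$, recovery takes time $(mp)^{C\log\min(m,p)}$.*

*(b) If the variances of the $X_0(i,u)$ are also known and $m\asymp p$, recovery takes polynomial time.*

**Theorem 3 (Lower bounds).** *Let $d\ge2$ and $\beta\le1/20$.*

*(a) If $T\min(m,p)\le\log(mp)/(5\beta^2)$ and $mp$ is large, then every estimator of $(\mathcal G^\star,\mathcal J^\star)$ fails with probability at least $1/2$ on some model in $\mathcal P$. This holds even for centered Gaussian models with all variances known.*

*(b) If $T=1$, $m\ge2$ and the variances are unknown, then every estimator of $\mathcal G^\star$ fails with probability at least $1/2-o(1)$, as $p\to\infty$, on some centered Gaussian model in $\mathcal P$.*

**Remark 2.** Theorems 1 and 3(a) determine the order of the shortest sufficient series. That order is the same with and without a restriction to polynomial time. Theorem 2(b) contains bipartite Gaussian matching with $m\asymp p$ at every constant correlation. For that special case it should be read as the two-permutation analogue of the theorem of Ding and Li (2022).

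## 4 Conclusion and Discussion

A product structure in the support alone lets variables and locations serve as replicates for each other. The spatial graph need not be supplied, the coefficients need not be shared, and the series length need not grow.

The results concern feasibility. The exponent in the running time is large and depends on $(d,\beta,\kappa)$, and we do not propose Algorithm 1 as a practical method. We have not treated growing degrees or vanishing $\beta$. We also do not know whether Theorem 2(b) holds for very unequal dimensions, or when only the innovation variances are known.

## Appendix A: Preliminaries

Constants $c,C$ may depend on $(d,\beta,\kappa)$ and on tuning parameters that have already been fixed. We use four standard facts, in which $g,\tilde g$ are independent standard Gaussian vectors. For (G1) and (G2) see Boucheron et al. (2013), for (G3) see Pisier (1986, Theorem 2.2), and for (G4) see Davidson and Szarek (2001). The first three are dimension-free and extend to countably many variables by approximation.

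- **(G1)** For locally Lipschitz $h$, $\operatorname{Var}h(g)\le\mathbb E|\nabla h(g)|^2$.
- **(G2)** A real $\Lambda$-regular $V$ satisfies $\mathbb P(V-\mathbb EV\ge x)\le e^{-x^2/2\Lambda^2}$. Hence $\|V-\mathbb EV\|_{L^q}\le C\Lambda\sqrt q$.
- **(G3)** For an integrable, locally Lipschitz, vector-valued $h$ with derivative $h_*$, and convex $\Psi$,
$$\mathbb E\Psi\big(h(g)-\mathbb Eh(g)\big)\le\mathbb E\Psi\big(\tfrac\pi2h_*(g)\tilde g\big).$$
- **(G4)** A standard Gaussian $n_1\times n_2$ matrix $G$ has $\mathbb E\|G\|\le\sqrt{n_1}+\sqrt{n_2}$.

A centered Gaussian vector with covariance at most $I$ can be completed to a standard one by adding an independent Gaussian vector. So (G3) and Jensen's inequality give, for every centered $\Lambda$-regular $V$ and a standard Gaussian $G$ of the same shape,
$$\mathbb E\Psi(V)\le\mathbb E\Psi(\tfrac\pi2\Lambda G).\tag{8}$$
If $V$ is such a matrix with both dimensions at most $2n$, then (8), (G4) and (G2) give
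$$\mathbb P(\|V\|>C\Lambda\sqrt n)\le e^{-n}.\tag{9}$$

The statistics (2) and (4) do not depend on $\mu$, so we take $\mu=0$. Then $X_t=\sum_{k\ge0}(\mathbf B^\star)^k\epsilon_{t-k}$. By Young's convolution inequality the whole trajectory is $\kappa^3$-regular, and by (G1) its covariance is bounded above.

Also $\Sigma_0\succeq\kappa^{-1}I$, and $(X_{t-1},X_t)$ is the image of the independent pair $(X_{t-1},\epsilon_t)$ under a linear map with bounded inverse. This gives the interval $[c_1,C_1]$.

## Appendix B: Proof of Proposition 1

Rescale so that $\Lambda=1$. Write $\widehat{\mathcal M}=A\otimes A$ and $\mathcal M=\mathbb E\widehat{\mathcal M}$. For $M\subseteq[n]^2$ and an integer $r_0\ge1$, define the seminorm
$$\|H\|_M=\frac1{r_0}\sum_{k\le r_0}\sigma_k(P_MHP_M)\le\min\big\{\|P_MHP_M\|,\ r_0^{-1/2}\|H\|_F\big\}.$$

**Lemma 1.** *Let $M$ be deterministic, of degree at most an integer $\Delta$ with $1\le\log n\le\Delta\le n$. There is an absolute constant $C$ such that, for $q\ge n$,*
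$$\big(\mathbb E\|\widehat{\mathcal M}-\mathcal M\|_M^q\big)^{1/q}\le C\big(\sqrt{q\Delta}+q/\sqrt{r_0}\big).$$

*Proof.* **Reduction to independent matrices.** The derivative of $A\otimes A$ in the direction $\tilde g$ is $(J\tilde g)\otimes A+A\otimes(J\tilde g)$, where $J$ is the derivative of $A$ and $\|J\|\le1$. Apply (G3) and the triangle inequality in $L^q$.

Conditionally on $A$ and $J$, Jensen's inequality lets us replace $J\tilde g$ by an independent standard Gaussian matrix. Conditionally on that matrix, (8) lets us replace $A$ by a second one. The left side is therefore at most
$$\tfrac{\pi^2}2\big(\mathbb E\|G\otimes\tilde G\|_M^q\big)^{1/q},$$
where $G,\tilde G$ are independent standard Gaussian $n\times n$ matrices.

**The mean.** Put $H=P_M(G\otimes\tilde G)P_M$ and $M_a=\{b:(a,b)\in M\}$. With cyclic indices $t\in[k]$,
$$\mathbb E\operatorname{tr}(HH')^k=\sum_{(a_t),(u_t)}\mathbb E\Big[\prod_tG_{a_tu_t}G_{a_{t+1}u_t}\Big]\sum_{b_t\in M_{a_t},\,v_t\in M_{u_t}}\mathbb E\Big[\prod_t\tilde G_{b_tv_t}\tilde G_{b_{t+1}v_t}\Big].$$
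Expand the last expectation by Wick's formula. Each pairing $\pi$ of the $2k$ factors splits the indices $b_t,v_t$ into $c(\pi)$ classes on which they must agree. Each class can take at most $\Delta$ values. So the inner sum is at most
$$\sum_\pi\Delta^{c(\pi)}=\mathbb E\operatorname{tr}(G_\Delta G_\Delta')^k,$$
where $G_\Delta$ is a standard Gaussian $\Delta\times\Delta$ matrix. The first expectation is nonnegative, so for $k\le\Delta$, (G2) and (G4) give
$$\mathbb E\|H\|^{2k}\le\mathbb E\operatorname{tr}(GG')^k\cdot\mathbb E\operatorname{tr}(G_\Delta G_\Delta')^k\le n\Delta\,(Cn\Delta)^k.$$
Taking $k=\lceil\log n\rceil$ yields $\mathbb E\|G\otimes\tilde G\|_M\le C\sqrt{n\Delta}$. This comparison adapts a trace argument for unmasked Kronecker products; see Pisier (2014).

**Higher moments.** We iterate Gaussian concentration, as is usual for chaos of order two (Arcones and Giné, 1993). Put
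$$\omega_1(V)=\sup_{\|x\|_F\le1}\|x\otimes V\|_M,\qquad\omega_2(V)=\sup_{\|x\|_F\le1}\|V\otimes x\|_M .$$
The map $G\mapsto\|G\otimes\tilde G\|_M$ is $\omega_1(\tilde G)$-Lipschitz. Its mean over $G$ is an $\mathbb E\omega_2(G)$-Lipschitz function of $\tilde G$, and $\omega_1$ is $r_0^{-1/2}$-Lipschitz. Three uses of (G2) give
$$\big(\mathbb E\|G\otimes\tilde G\|_M^q\big)^{1/q}\le C\sqrt{n\Delta}+C\sqrt q\,\big(\mathbb E\omega_1(G)+\mathbb E\omega_2(G)\big)+Cq/\sqrt{r_0}.$$

The matrix $P_M(x\otimes G)P_M$ has blocks $x_{au}G[M_a,M_u]$, so $\omega_1(G)\le\max_{a,u}\|G[M_a,M_u]\|$. By (G2) and (G4), this maximum has mean at most $2\sqrt\Delta+2\sqrt{\log n}$. The same bound holds for $\omega_2$, using in-degrees. ∎

*Proof of Proposition 1.* We may assume that $\mathcal R\neq\emptyset$. By (G1), $\operatorname{Cov}(\operatorname{vec}A)\preceq I$, and $\mathcal M$ is a rearrangement of this $n^2\times n^2$ matrix. Its entries are therefore at most one in absolute value, and $\|\mathcal M\|_F\le n$. From (7), $\tau n\le|\mathcal R|\le Dn$. Put $\theta=\tau/(4D)\le1/4$. In this proof $c$ and $C$ depend only on $\tau$ and $D$.

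**Step 1: a typical event.** Let $\Xi$ be the adjacency matrix of $\mathcal R$, so that $\|\Xi\|\le D$. Let $y=\widehat{\mathcal M}\mathbf 1_{\mathcal R}$. Then $y_{(a,b)}=A_a\Xi A_b'$, where $A_a$ is row $a$. For fixed $\delta$, the following hold with probability tending to one.

1. $\|A\|\le C\sqrt n$.
2. $|A_a-\bar A_a|\le C\delta\sqrt n$ for every $a$.
3. $y_e\ge\frac78\tau n$ for all but $\sqrt n$ pairs $e\in\mathcal R$.

The first is (9). For the second, rounding costs at most $\delta\sqrt n$. The clipping error is a 1-Lipschitz function of $A_a$ whose square is at most $\delta^2\sum_uA_{au}^4$, so (G2) and a union bound apply. For the third, (G1) gives $\operatorname{Var}y_e\le Cn$. By (7) and Chebyshev's inequality, the expected number of exceptions is bounded.

**Step 2: good seeds exist.** Work on this event. Choose $\delta\le1$ so small that $\bar y_{(a,b)}=\bar A_a\Xi\bar A_b'$ satisfies $\max_e|\bar y_e-y_e|\le\theta\tau n/2$. Then
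$$\bar y_e/|\mathcal R|\ge3\theta\quad\text{for all but }\sqrt n\text{ pairs }e\in\mathcal R .$$
Since $|y|^2\le\|A\|^4|\mathcal R|\le Cn^3$, we also have
$$\bar y_e/|\mathcal R|\le\theta\quad\text{for all but }Cn\text{ pairs }e\in[n]^2 .$$

Draw the seeds independently and uniformly from $\mathcal R$. The average in (S1) has mean $\bar y_e/|\mathcal R|$, and its terms are bounded by $\delta^{-2}$. Set $\eta=\exp(-K\theta^2\delta^4/4)$. By Hoeffding's inequality, with expectations taken over the seeds,
$$\mathbb E|M^0|\le\eta^2n^2+Cn,\qquad\mathbb E|\mathcal R\setminus M^0|\le D\eta^2n+\sqrt n .$$
The deletion in (S1) removes at most $2D|M^0|/(\eta n)$ elements of $\mathcal R$. Hence, for large $n$, some sequence of seeds gives
$$|\mathcal R\setminus M|\le4D\eta n.\tag{10}$$

**Step 3: the noise is small for every mask.** A mask $M$ is determined by $2Kn$ entries of $\bar A$. So all masks belong to a deterministic family of size at most $(3/\delta^2)^{2Kn}$. Apply Lemma 1 with $\Delta=\lfloor\eta n\rfloor$ and $q=n+2Kn\log(3/\delta^2)$. Markov's inequality and a union bound show that, with probability at least $1-e^{-n}$, every mask satisfies
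$$\sigma_{r_0}\big(P_M(\widehat{\mathcal M}-\mathcal M)P_M\big)\le C_\delta\big(\sqrt{K\eta}+K/\sqrt{r_0}\big)n ,$$
where $C_\delta$ depends only on $\delta$.

Given $\zeta>0$, take $K$ large and then $r_0$ large, so that $\eta\le\zeta^2$ and the right side is at most $\zeta n$. Since $\sigma_k(P_M\mathcal MP_M)\le n/\sqrt k$, Weyl's inequality with $r=r_0+\lceil\zeta^{-2}\rceil$ gives
$$\sigma_{r+1}(P_M\widehat{\mathcal M}P_M)\le2\zeta n.\tag{11}$$

**Step 4: rounding.** Take $M$ as in (10), and put $z=P_M\widehat{\mathcal M}P_M\mathbf 1_{\mathcal R}$. By (10) and (11),
$$|P_My-z|\le\|A\|^2|\mathcal R\setminus M|^{1/2}\le C\zeta n^{3/2},\qquad|z-Uz|\le C\zeta n^{3/2}.$$
So all but $C\zeta^2n+\sqrt n$ elements of $\mathcal R$ have $(Uz)_e\ge\tau n/2$. Now $(Uz)_e\le U_{ee}^{1/2}|z|$ and $|z|\le Cn^{3/2}$. These elements therefore satisfy $U_{ee}\ge\xi/n$, for a constant $\xi=\xi(\tau,D)$.

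Since $\operatorname{tr}U=r$, at most $rn/\xi$ pairs pass this threshold. The deletion in (S3) thus removes at most $Drn/(\xi\ell)$ elements of $\mathcal R$. Choose $\zeta$ small, and finally $\ell$ large. ∎

## Appendix C: From Correlations to Parent Sets

For $e=(a,b)\in[2m]^2$ and $f=(u,v)\in[p]^2$, put $R(e,f)=\operatorname{Cov}(Y_0(a,u),Y_0(b,v))$. Define
$$\mathcal V_i=\{m+i\}\cup S_i^\star,\qquad\mathcal G^+=\bigcup_i\mathcal V_i^2,\qquad\mathcal J^+=\bigcup_u(\{u\}\cup N_u^\star)^2 .$$
Both graphs are symmetric and have degree at most $D=(d+1)^2$. Call $e\in\mathcal G^+$ *heavy* if $\sum_{f\in\mathcal J^+}R(e,f)^2\ge\tau_0p$. This property is unchanged when $e$ is reversed.

A parent may be uncorrelated with its child. The next lemma shows that it can still be reached through other parents.

**Lemma 2.** *For a suitable $\tau_0=\tau_0(d,\beta,\kappa)>0$, every $j\in S_i^\star$ is joined to $m+i$ by a path of heavy pairs inside $\mathcal V_i$.*

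*Proof.* Let $I\subseteq S_i^\star$ be the set of parents that are not so joined, and suppose that $I\neq\emptyset$. Put
$$V_u=\sum_{j\in I,\,v}B^\star_{ij}(u,v)X_0(j,v),\qquad b_u^2=\sum_{j\in I,\,v}B^\star_{ij}(u,v)^2 .$$
By (1), $V_u$ equals $X_1(i,u)-\epsilon_1(i,u)$ minus the contribution of $S_i^\star\setminus I$. Take the covariance of this identity with $V_u$. The innovation drops out, and Cauchy–Schwarz gives
$$\kappa^{-1}b_u^2\le\operatorname{Var}V_u\le Cb_u\Big(\sum_{e\in I\times(\mathcal V_i\setminus I)}\ \sum_{f\in(\{u\}\cup N_u^\star)^2}R(e,f)^2\Big)^{1/2}.$$
So the double sum is at least $cb_u^2$. Now sum over $u$. Each $f$ occurs at most $d+1$ times, and $\sum_ub_u^2\ge\beta^2p$ by Assumption 2. Hence some $e\in I\times(\mathcal V_i\setminus I)$ has $\sum_{f\in\mathcal J^+}R(e,f)^2\ge c\beta^2p$. With $\tau_0=c\beta^2$ this pair is heavy, a contradiction. ∎

**Lemma 3.** *Fix $\varepsilon>0$. Use either (4) with $L$ large enough, or (6) under the conditions of Theorem 2(b). With probability tending to one as $m\to\infty$, some system of lists has $S_i^\star\subseteq\mathcal L_i$ for all but $\varepsilon m$ indices $i$.*

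*Proof.* Each pair lies in at most $d$ of the sets $\mathcal V_i^2$. By Lemma 2, it suffices to find an output $\mathcal E$ that misses at most $\varepsilon m/d$ heavy pairs.

**Step 1: a nonnegative signal array.** In case (6), put $\Phi(e,f)=\mathbb E\,W(a,u)W(b,v)$. For centered jointly Gaussian variables,
$$\operatorname{Cov}(\cos V_1,\cos V_2)=e^{-(\operatorname{Var}V_1+\operatorname{Var}V_2)/2}\big(\cosh\operatorname{Cov}(V_1,V_2)-1\big).$$
Hence $\Phi\ge cR^2$.

In case (4), let $Z=\phi(Y_0-\tilde Y)$, where $\tilde Y$ is an independent copy of $Y_0$. Put $\Phi(e,f)=\{\mathbb E\,Z(a,u)Z(b,v)\}^2$. Since $|\phi(x)-x|\le\alpha^2|x|^3$ and the entries have bounded moments, $\Phi\ge2R^2-C\alpha^4$. Fix $\alpha$ small.

In both cases $\Phi\ge0$, and there is a constant $\tau_1>0$ with $\sum_{f\in\mathcal J^+}\Phi(e,f)\ge\tau_1p$ for every heavy $e$.

**Step 2: pruning.** Restrict $\Phi$ to the heavy rows and the columns in $\mathcal J^+$. Repeatedly delete a row whose current sum is below $\tau p$, or a column whose current sum is below $\tau m$. The total mass deleted is at most $3D\tau mp$. A deleted row has lost all of its mass, so at most $3D\tau m/\tau_1$ rows are deleted. Choose $\tau$ so that this is at most $\varepsilon m/(2d)$. The surviving rows $\mathcal R$ and columns $\mathcal C$ are deterministic and satisfy
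$$\sum_{f\in\mathcal C}\Phi(e,f)\ge\tau p\quad(e\in\mathcal R),\qquad\sum_{e\in\mathcal R}\Phi(e,f)\ge\tau m\quad(f\in\mathcal C).\tag{12}$$

It remains to verify the hypotheses of Proposition 1 for a graph containing $\mathcal R$. We then apply it with tolerance $\varepsilon m/(2dn)$, which is bounded below.

**Step 3: case (6).** Here $n=2m+p\asymp m$, and $A$ is centered and $C$-regular. Regard $\mathcal C$ as a graph on the last $p$ vertices. By (12), condition (7) holds for $\mathcal R\cup\mathcal C$, with $\tau m/n$ in place of $\tau$.

**Step 4: case (4).** Here $n=2m$. Take $L\ge2$; the constants below do not depend on $L$. By stationarity, each $W_k$ is centered, and so is $A$. Each $W_k$ is $C$-regular, so (9) lets us choose $C_2$ with $\mathbb P(\|W_k\|>C_2\sqrt p)\le e^{-p}$.

The map $\mathcal T$ is the Frobenius projection onto a convex set, hence 1-Lipschitz. Its values have norm at most $C_2\sqrt p$, so $A$ is $C$-regular. Let $A^0$ be (4) without $\mathcal T$. The entries of $A$ and $A^0$ are bounded by $C\sqrt p$, which gives
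$$\mathbb E(A_{ab}-A^0_{ab})^2\le Cpe^{-p}.\tag{13}$$

We next couple the blocks $\mathbf Y=(Y_{kL})_{0\le k\le31}$ with independent ones. To form block $k$ of $\tilde{\mathbf Y}$, keep the innovations at times $(k-1)L+2,\dots,kL+1$, and replace the earlier ones by fresh copies. The blocks of $\tilde{\mathbf Y}$ are i.i.d. with the law of $Y_0$. As functions of the underlying Gaussian variables, $\mathbf Y$ and $\tilde{\mathbf Y}$ are $C$-Lipschitz, and their difference is centered and $C\rho^L$-Lipschitz.

Write $A^0_{ab}=h(\mathbf Y)$ and $\tilde A_{ab}=h(\tilde{\mathbf Y})$. Both are centered. The function $h$ is $p^{-1/2}$ times a sum of $p$ terms with bounded first and second derivatives. These terms involve disjoint groups of at most 64 coordinates, one group for each location. Consequently
$$|\nabla h|\le C,\qquad\mathbb E|\nabla h(\mathbf Y)-\nabla h(\tilde{\mathbf Y})|^2\le C\rho^{2L}.$$
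Let $J,\tilde J$ be the derivatives of $\mathbf Y,\tilde{\mathbf Y}$. The gradient of $A^0_{ab}-\tilde A_{ab}$ is
$$(J-\tilde J)'\nabla h(\mathbf Y)+\tilde J'\big(\nabla h(\mathbf Y)-\nabla h(\tilde{\mathbf Y})\big).$$
So (G1) gives
$$\mathbb E(A^0_{ab}-\tilde A_{ab})^2\le C\rho^{2L},\qquad\mathbb E\tilde A_{ab}^2\le C.\tag{14}$$

With independent blocks the $Z_k$ are centered, because $\phi$ is odd. The $W_k$ are then independent, with $\mathbb E\,W_k(a,u)W_k(b,v)=2\Phi(e,f)$. Thus, for $e_1=(a_1,b_1)$ and $e_2=(a_2,b_2)$,
$$\mathbb E\,\tilde A_{a_1a_2}\tilde A_{b_1b_2}=\frac8p\sum_{f\in[p]^2}\Phi(e_1,f)\Phi(e_2,f).$$
For $e_1\in\mathcal R$, (12) shows that the sum of this over $e_2\in\mathcal R$ is at least $8\tau^2m$. By (13) and (14), replacing $\tilde A$ by $A$ changes that sum by at most $Cm(\rho^L+o(1))$. For a large constant $L$, condition (7) therefore holds with $\tau^2$ in place of $\tau$. ∎

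## Appendix D: Proofs of Theorems 1 and 2

Define the omitted signal
$$o_{iu}(S,N)=\sum_{(j,v)\notin S\times N}B^\star_{ij}(u,v)^2 .$$

**Lemma 4.** *There is $c_0=c_0(d,\kappa)>0$ with the following property. For every $\nu>0$, the score (2) with $w$ large, and in the setting of Theorem 2 the score (5) with $\lambda$ large, is a bounded Lipschitz function of the data and satisfies*
$$\mathbb E\psi_{iu}(S,N)-\mathbb E\psi_{iu}(S_i^\star,N_u^\star)\ge c_0\,o_{iu}(S,N)-\nu/2 .$$

*Proof.* Let $b$ be row $(i,u)$ of $\mathbf B^\star$, so that $|b|\le\kappa$.

The score (2) is a compactly supported Lipschitz function of $\widehat\Sigma$. On its support the centered data are bounded, so it is also Lipschitz in the data. By (G1), $\widehat\Sigma$ differs from the population covariance by at most $C/\sqrt w$ in mean. Hence $\mathbb E\psi$ is within $C/\sqrt w$ of the population residual variance
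$$\operatorname{Var}\epsilon_t(i,u)+\min_x\operatorname{Var}(b'X_{t-1}-x'z_t).$$
The minimum is at least $o_{iu}(S,N)/\kappa$, and it is zero at the true sets.

The score (5) is clearly bounded and Lipschitz. We have $\mathbb E[e^{\sigma_{iu}^2/2}\cos y_1\mid X_0]=\cos(b'X_0)$. Weighting by $e^{-\lambda^2|z_1|^2/2}$ changes the precision matrix of $X_0$ to $\Sigma_0^{-1}+\lambda^2P$, where $P$ projects onto $S\times N$. Therefore
$$\mathbb E\psi=\det\big(\lambda^{-2}I+\operatorname{Cov}z_1\big)^{-1/2}\big(1-e^{-v/2}\big),\qquad v=b'(\Sigma_0^{-1}+\lambda^2P)^{-1}b .$$
For $\lambda\ge1$, the determinant factor lies between constants that depend only on $(d,\kappa)$. Since $\Sigma_0^{-1}\preceq\kappa I$, we have $v\ge o_{iu}(S,N)/\kappa$. At the true sets $Pb=b$, so $v\le\kappa^2/\lambda^2$. The claim follows because $o_{iu}\le\kappa^2$. ∎

Fix $\nu=c_0\beta^2/(2d+2)$, and then fix $w$ or $\lambda$ as in Lemma 4. Let $Q^\star$ be the value of (3) at the truth.

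**Lemma 5.** *Suppose that $n_Tm\ge C\log(2p)$. With probability at least $1-1/p$, every candidate with $a$ wrong sets $S_i$ and $b$ wrong sets $N_u$ satisfies*
$$Q-Q^\star\ge\tfrac\nu4(ap+bm).$$

*Proof.* Put $V=ap+bm$. Suppose that $a_1$ of the wrong sets $S_i$, and $b_1$ of the wrong sets $N_u$, omit a true element. Put $V_1=a_1p+b_1m$. The other wrong sets are strict supersets of the true ones, so the penalty increases by at least $\nu(V-V_1)-d\nu V_1$.

By Assumption 2, the total omitted signal is at least $\beta^2\max(a_1p,b_1m)\ge\beta^2V_1/2$. At most $V$ cells change. Lemma 4 and the choice of $\nu$ give
$$\mathbb E(Q-Q^\star)\ge\nu V-(d+1)\nu V_1+\tfrac12c_0\beta^2V_1-\tfrac12\nu V=\tfrac12\nu V .$$

The random part of $Q-Q^\star$ is $1/n_T$ times a sum of at most $2Vn_T$ Lipschitz terms. By the degree bounds, each observation enters boundedly many of them. So $Q-Q^\star$ is $C\sqrt{V/n_T}$-regular. By (G2), the claim fails for this candidate with probability at most
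$$e^{-cn_TV}\le e^{-cn_Tm(a+b)}.$$
There are at most $(2p)^{(d+1)(a+b)}$ candidates with given $(a,b)$. A union bound completes the proof. ∎

*Proof of Theorem 1.* The condition on $T$ ensures that $T\ge\max(w,31L+1)$ and that Lemma 5 applies. On the event of that lemma the truth is the unique minimizer of $Q$ over all candidates. It therefore suffices to show that the algorithm produces the truth.

Changing one true set to any set of size at most $d$ gives a candidate. Hence, for all $N\neq N_u^\star$ and $S\ne S_i^\star$,
$$\frac1m\sum_i\big\{Q_{iu}(S_i^\star,N)-Q_{iu}(S_i^\star,N_u^\star)\big\}\ge\frac\nu4,\tag{15}$$
$$\frac1p\sum_u\big\{Q_{iu}(S,N_u^\star)-Q_{iu}(S_i^\star,N_u^\star)\big\}\ge\frac\nu4.\tag{16}$$

If $m^2\le\log p$, step 1 examines at most $(m+1)^{dm}\le p^d$ families. One of them is $(S_i^\star)$, and by (15) it is paired with $(N_u^\star)$.

Otherwise $m\to\infty$. Let $C_Q$ bound $|Q_{iu}|$, and apply Lemma 3 with $\varepsilon=\nu/(32C_Q)$. Condition on the data, take a system of lists provided by that lemma, and put $\tilde S_i=S_i^\star\cap\mathcal L_i$. Replacing each $S_i^\star$ by $\tilde S_i$ lowers the left side of (15) by at most $4\varepsilon C_Q=\nu/8$.

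The indices $i_k$ are independent of the data, and step 3 tries the choice $S^{(k)}=\tilde S_{i_k}$. By Hoeffding's inequality, this choice yields $N_u=N_u^\star$ for every $u$, except with probability
$$p(p+1)^de^{-ck_0}\le1/p$$
when $C_3$ is large. Then (16) gives $S_i=S_i^\star$ for every $i$.

There are $n^{2K}$ systems of lists, and each allows $C^{k_0}=p^{O(1)}$ choices. Each minimization is over at most $(p+1)^d$ sets. The running time is therefore polynomial. ∎

*Proof of Theorem 2.* Use the score (5), with $n_T=1$. For (a), omit the screening and take $\mathcal L_i=[m]$. The preceding proof applies, and step 3 examines at most $(m+1)^{dk_0}$ choices. For (b), apply the same proof using Lemma 3 with the matrix (6). ∎

## Appendix E: Proof of Theorem 3

(a) Assume $m\le p$. For a $p\times p$ permutation matrix $\Pi$, take
$$\mathbf B^\star=\beta\,I_m\otimes\Pi,\qquad\epsilon_t\sim N\big(0,(1-\beta^2)I\big).$$
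These models lie in $\mathcal P$, have unit marginal variances, and have distinct spatial graphs. The Kullback–Leibler divergence of each from standard white noise is
$$-\tfrac12Tmp\log(1-\beta^2)\le Tmp\beta^2\le\tfrac25p\log p .$$
By Fano's inequality, the average error probability is at least
$$1-\frac{\frac25p\log p+\log2}{\log p!},$$
which tends to $3/5$.

(b) Let the locations be independent. Let variables $3,\dots,m$ be independent AR(1) series with coefficient $1/3$ and unit variance. For variables 1 and 2 at a given location, set
$$X_0=\frac{V_++V_-}{\sqrt2},\qquad X_1=\frac{V_+-V_-}{\sqrt2},$$
with independent $V_+\sim N(0,H)$ and $V_-\sim N(0,I_2)$, where $2I\preceq H\preceq3I$.

This is the law of two consecutive values of a stationary VAR with transition matrix $(H-I)(H+I)^{-1}$ and innovation covariance $2H(H+I)^{-1}$. Their spectra lie in $[1/3,1/2]$ and $[4/3,3/2]$, so Assumptions 1 and 3 hold.

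At each location draw an independent uniform angle $\varphi$, and put $x_\varphi=(\cos\varphi,\sin\varphi)'$. Consider the two priors
$$H=(2+\cos^2\varphi)I\qquad\text{and}\qquad H=2I+x_\varphi x_\varphi' .$$
For every $s\in\mathbb R^2$, the variable $s'Hs$ has the same law under both. The characteristic functions $\mathbb Ee^{-s'Hs/2}$ of $V_+$ agree, so the data have the same law under the two priors.

Under the first prior, the transition matrix is diagonal and Assumption 2 holds. Under the second, it equals $\frac13I+\frac16x_\varphi x_\varphi'$, whose off-diagonal entry has mean square $1/288>\beta^2$. With probability tending to one as $p\to\infty$, Assumption 2 then holds and $(1,2)\in\mathcal G^\star$. The two error probabilities of any estimator therefore sum to at least $1-o(1)$. ∎
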